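\documentclass{article}
\usepackage[authoryear,sort]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rms}{rms}

\begin{document}

\title{D$^2$ Is Already Accelerated:\\ Averaging over Time Instead of over Workers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The D$^2$ algorithm of Tang, Lian, Yan, Zhang and Liu communicates only between neighbors, yet it ends by averaging the models of all $n$ workers. Its analysis contains a formula showing that the disagreement between workers oscillates in time, but makes no use of the oscillation. This suggests a question: \emph{can a worker obtain the centralized solution just by averaging its own past models, and how soon?}

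We show that it can, long before gossip has mixed. Take strongly convex local objectives with Lipschitz Hessians, which may differ across workers. On a ring, after $\tilde O(n)$ iterations of unmodified D$^2$, the tapered time average of every worker has the mean squared error of centralized averaged SGD, including the optimal constant. Up to logarithms, this is the time a message needs to cross the ring. The best previous transient time was $n^3$ for D$^2$, and $n^{3/2}$ for accelerated methods with one gossip step per update. Our upper bound holds on every network, and we prove matching lower bounds on vertex-transitive networks. On the $d$-dimensional torus the transient time is $\tilde\Theta(n^{1/\min\{d,3\}})$, and it is $\tilde\Theta(n^{1/\min\{d,4\}})$ for quadratic objectives. With the same averaging, D-PSGD and gradient tracking need $\Omega(n^2)$ iterations on the ring.
\end{abstract}

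\section{Introduction}

A decentralized stochastic method is usually judged by its \emph{transient time}: the number of iterations $T$ after which its error is comparable to that of a central machine holding all $nT$ samples. Let $1-\lambda$ be the spectral gap of the confusion matrix $W$. For the D$^2$ algorithm of \citet{tang} on strongly convex problems, the best known transient time is $\tilde O(n/(1-\lambda))$ \citep{yah,huangpu}. On a ring, the topology on which D$^2$ was first tested, this is $n^3$, although a message crosses the ring in $n/2$ steps. Shorter transient times have been obtained by changing the algorithm, through momentum, Chebyshev gossip, or inner loops of communication.

We leave the iteration alone and change only what is read from it. \citet{tang} solve the recursion for the disagreement along the $k$th eigenvector of $W$, and find terms $\lambda_k^{t/2}\sin((t+1)\theta_k)$ with $\theta_k=\arccos\sqrt{\lambda_k}$. They then bound the sines by one. For the slowest eigenvector, the amplitude takes about $1/(1-\lambda)$ steps to decay, but the sine changes sign after about $1/\sqrt{1-\lambda}$ steps. A time average might therefore cancel the disagreement while the disagreement itself is still large.

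We prove that this cancellation survives gradient noise, nonquadratic objectives, and local Hessians that differ from each other. The resulting transient time is $\tilde O(\tau+T_\alpha)$. On a vertex-transitive network,
\[
\tau=\Big(\sum_{k\ge2}\frac{\lambda_k^2}{(1-\lambda_k)^2}\Big)^{1/4},
\]
and $T_\alpha$ is a second explicit spectral quantity, which accounts for the nonquadratic part of the objectives. We show that both terms are necessary. For Lipschitz Hessians on tori of dimension at most three, their sum has the order of the diameter.

The problem we study is
\begin{equation}\label{eq:main}
\min_{x\in\R^N} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E_{\xi\sim\mathcal D_i}F_i(x;\xi),
\end{equation}
where $n\ge2$ and only worker $i$ can sample from $\mathcal D_i$.

\paragraph{Definitions and notations}
\begin{itemize}
\item $x^*$ is the minimizer of \eqref{eq:main}. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|Y\|_{L^p}=(\E\|Y\|^p)^{1/p}$.
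\item A \emph{stacked vector} is $y=(y^{(1)},\dots,y^{(n)})\in(\R^N)^n$. An $n\times n$ matrix acts on it by $(Ay)^{(i)}=\sum_jA_{ij}y^{(j)}$. We write $\bar y=\frac1n\sum_iy^{(i)}$ and $\Pi=I-\frac1n\bm1\bm1^\top$. A vector of $\R^N$ is identified with the stack of $n$ copies of it.
\item $x_t$ stacks the local models and $g_t$ stacks the stochastic gradients $\nabla F_i(x_t^{(i)};\xi_t^{(i)})$.
\item $\eps_i(x;\xi)=\nabla F_i(x;\xi)-\nabla f_i(x)$ is the gradient noise, and $\eps_t$ stacks the vectors $\eps_i(x^{(i)}_t;\xi^{(i)}_t)$.
\item $A^+$ is the pseudoinverse of $A$. The symbols $\lesssim,\asymp$ hide constants, and $\tilde O,\tilde\Theta$ also hide logarithms.
\end{itemize}

\paragraph{Organization}
Section~\ref{sec:rw} discusses earlier work and Section~\ref{sec:prelim} recalls D$^2$. Section~\ref{sec:alg} defines the local average and explains why it works. Section~\ref{sec:thm} states the upper and lower bounds, Section~\ref{sec:ex} evaluates them on standard networks, and Section~\ref{sec:concl} concludes. All proofs are in the supplement.

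\section{Related work}\label{sec:rw}

\paragraph{D$^2$ and its transient time}
D$^2$ is the stochastic form of NIDS \citep{nids} and exact diffusion \citep{ed}. It removes the bias that heterogeneous data cause in D-PSGD \citep{lian}. The transient time $\tilde O(n/(1-\lambda))$ is due to \citet{yah} and \citet{huangpu}. Bounds that use the whole spectrum of $W$ are known for D-PSGD \citep{vogels,takezawa} and for gradient tracking \citep{acs}. The quantity $R(a)$ below is of this kind. It controls the size of the individual iterates, whereas our main gain comes from cancellation between iterates.

\paragraph{Accelerated decentralized methods}
With one stochastic gradient and one gossip step per update, the best transient times we know are the following two. DSMT combines momentum tracking with loopless Chebyshev acceleration and obtains $O(\sqrt{n/(1-\lambda)})$ \citep{dsmt}. The bound for the multistage accelerated method of \citet{fallah} gives $O(n^{1/3}(1-\lambda)^{-2/3})$; see \citet[Remark~3]{zpr}. Neither result needs regularity of the Hessians, and the first needs only the Polyak--\L ojasiewicz condition. Inner loops of accelerated gossip with large batches give $\tilde O(1/\sqrt{1-\lambda})$ \citep{yah,sunyuan}, the dependence on the gap that appears in the lower bound of \citet{scaman}. These guarantees match the centralized error up to constant or logarithmic factors. Ours identifies the constant.

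\paragraph{Iterate averaging}
Averaged SGD attains the optimal asymptotic covariance \citep{pj,duchiruan}, and \citet{mb} give finite-time bounds. Averaged versions of decentralized SGD are studied by \citet{bfh} and \citet{guchen}. The work closest in spirit to ours is \citet{zpr}. They combine local averaging with a Nesterov-accelerated dual method for estimating a mean, and their bound reaches the centralized order when $T\gtrsim n/\sqrt{1-\lambda}$.

\paragraph{Techniques that we borrow}
Our complex form of D$^2$ is a rescaling of its known primal--dual form \citep{ed,nids}. The cross term in our Lyapunov function is the standard device of hypocoercivity \citep{dms}. Accelerated gossip was related to wave equations by \citet{berthier}, and smooth windows are a classical way to average out oscillations; see, e.g., \citet{dasyorke}. One of our lower bounds turns noise into bias through an asymmetric objective, as is done for local SGD by \citet{glasgow}.

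\section{Preliminary: the D$^2$ algorithm}\label{sec:prelim}

With step length $\gamma$, D$^2$ starts from $x_0=0$ and $x_1=W(x_0-\gamma g_0)$, and continues with
\begin{equation}\label{eq:d2}
x_{t+1}=W\,(2x_t-x_{t-1}-\gamma g_t+\gamma g_{t-1}),\qquad t\ge1.
\end{equation}
For symmetric $W$ with $W\bm1=\bm1$, averaging over workers and summing over time gives
\begin{equation}\label{eq:mean}
\bar x_{t+1}=\bar x_t-\gamma\bar g_t .
\end{equation}
We quote the following rate for comparison only.

\begin{theorem}[Known rate of D$^2$, \citealp{yah}]
For smooth and strongly convex $f_i$, noise variance at most $\sigma^2$ and a suitable $\gamma$, a weighted mean of $\E f(\bar x_t)-f(x^*)$ over $t\le T$ is
\[
\tilde O\Big(\frac{\sigma^2}{nT}+\frac{\sigma^2}{(1-\lambda)T^2}+\frac{e^{-c(1-\lambda)T}}{1-\lambda}\Big),
\]
where $c>0$ and the hidden constants depend on the objectives.
\end{theorem}

The first term dominates the second only when $T\ge n/(1-\lambda)$.

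\section{D$^2$ with local averaging}\label{sec:alg}

Each worker outputs $\hat x^{(i)}=\sum_tw_tx_t^{(i)}$ for a probability vector $w$. This costs one extra vector of memory and no communication. We measure the \emph{risk}
\[
\Risk_T:=\frac1n\sum_{i=1}^n\E\|\hat x^{(i)}-x^*\|^2 .
\]
Our weights form a flat window with smoothed edges. Let $\mu$ be the strong convexity constant, let $m\ge1$ be an integer, and put
\begin{equation}\label{eq:par}
a:=\gamma\mu,\qquad b:=\lceil16/a\rceil,\qquad S:=T-3mb,\qquad\text{where } T\ge4mb.
\end{equation}
Take independent random variables $A_0$, uniform on $\{0,\dots,S-1\}$, and $A_1,\dots,A_m$, uniform on $\{0,\dots,b-1\}$. Define
\begin{equation}\label{eq:w}
w_t:=\Pr(2mb+A_0+A_1+\dots+A_m=t).
\end{equation}
These weights are deterministic and vanish outside $[2mb,T-1]$.

\begin{algorithm}[h]
\caption{D$^2$ with local averaging, as run by worker $i$}\label{alg}
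\begin{algorithmic}[1]
\STATE \textbf{Input:} step length $\gamma$, horizon $T$, weights $w$ from \eqref{eq:w}. Set $x_0^{(i)}=\hat x^{(i)}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE $\hat x^{(i)}\gets\hat x^{(i)}+w_tx_t^{(i)}$.
\STATE Compute $x^{(i)}_{t+1}$ by one step of D$^2$, using one sample and one exchange with the neighbors.
\ENDFOR
\STATE \textbf{Output:} $\hat x^{(i)}$.
\end{algorithmic}
\end{algorithm}

\paragraph{D$^2$ is gossip with a complex matrix.}
Let $U=W+\ii\sqrt{W(I-W)}$, whose eigenvalues are $\sqrt{\lambda_k}\,e^{\ii\theta_k}$. Lemma~\ref{lem:complex} shows that D$^2$ is the real part of an iteration that takes a gradient step and then multiplies by $U$. Multiplication by $U$ barely shrinks the slowest eigenvector, but rotates it by an angle of about $\sqrt{1-\lambda}$.

\paragraph{Why does a time average remove the disagreement?}
Let $Q:=W(I-W)^+$. Rearranging \eqref{eq:d2} gives
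\begin{equation}\label{eq:key}
\Pi x_t=-Q\big[(x_t-2x_{t-1}+x_{t-2})+\gamma(g_{t-1}-g_{t-2})\big],\qquad t\ge2.
\end{equation}
The right side consists of time differences, which summation by parts moves onto the weights. Each difference gains a factor of about $1/b$, and $\gamma$ is also of order $1/b$. So two factors $1/b$ are available to pay for $\|Q\|\le1/(1-\lambda)$. What remains on the right are averages of the same iterates with differenced weights, and the argument can be applied to them again. The window \eqref{eq:w} is smooth enough to do this $m$ times. At no point must the Hessians commute with $W$ or with each other.

\section{Theoretical guarantee}\label{sec:thm}

\begin{assumption}\label{ass}
We assume the following.
\begin{enumerate}
\item \textbf{Objectives:} each $f_i$ is $\mu$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/\mu$.
\item \textbf{Regularity at the solution:} there are symmetric matrices $\mu I\preceq H_i\preceq LI$ and numbers $M\ge0$, $\alpha\in[0,1]$ such that, for all $i$ and $x$,
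\[
\|\nabla f_i(x)-\nabla f_i(x^*)-H_i(x-x^*)\|\le M\|x-x^*\|^{1+\alpha}.
\]
We write $\bar H=\frac1n\sum_iH_i$.
\item \textbf{Noise:} the samples $\xi_t^{(i)}$ are independent, and $\E\,\eps_i(x;\xi)=0$ and $\E\|\eps_i(x;\xi)\|^4\le\sigma^4$ for all $i$ and $x$.
\item \textbf{Confusion matrix:} $W$ is symmetric, $W\bm1=\bm1$, and its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. We write $\lambda=\lambda_2$.
\end{enumerate}
\end{assumption}

Item~2 holds with $M=0$ for quadratics and with $\alpha=1$ for Lipschitz Hessians. With $\alpha=0$ and $M=L$ it follows from item~1. Ridge-regularized logistic regression with bounded features satisfies items 1--3 with $\alpha=1$. For a symmetric stochastic matrix, the usual replacement of $W$ by $(I+W)/2$ ensures $\lambda_n\ge0$.

The network enters through
\begin{equation}\label{eq:net}
\chi:=\|Q\|=\frac{\lambda}{1-\lambda},\quad
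\tau^4:=n\max_j(Q^2)_{jj},\quad
h:=n\max_jQ_{jj},\quad
R(a):=\frac1n\sum_{k=1}^n\frac{\lambda_k^2}{1-(1-a)\lambda_k}.
\end{equation}
We have $\chi\le\tau^2\le h$, because $\chi^2\le\tr Q^2$, $Q^2\preceq\chi Q$ and $\chi\le\tr Q$. We call $W$ \emph{vertex-transitive} if the permutations preserving it act transitively on the workers. Every function of $W$ then has a constant diagonal, so that $\tau^4=\tr Q^2$ and $h=\tr Q$.

\begin{theorem}[Convergence of Algorithm~\ref{alg}]\label{thm:main}
Suppose that Assumption~\ref{ass} holds, that $\gamma L\le1$ and $\gamma^2\mu L\chi\le1$, and that $T\ge4mb$. Let
\[
\ell:=-\bar H^{-1}\sum_tw_t\bar\eps_t,\qquad\text{which satisfies}\quad\E\|\ell\|^2\le\frac{\sigma^2}{\mu^2nS}.
\]
Then
\begin{equation}\label{eq:thm}
\Big(\frac1n\sum_{i=1}^n\E\|\hat x^{(i)}-x^*-\ell\|^2\Big)^{1/2}\le\mathcal E:=3(1+\eta)\Big(\frac{\sigma}{\mu S\sqrt{na}}+\frac{M\delta^{1+\alpha}}{\mu}\Big)+2^{-m}\sqrt\kappa\,\delta,
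\end{equation}
where
\[
\eta:=\sqrt\kappa\,a^2\tau^2,\qquad
\delta:=60\kappa\gamma\sigma\sqrt{R(a)}+2e^{-m}D_0,\qquad
D_0^2:=\|x^*\|^2+\frac1{\mu Ln}\sum_{i=1}^n\|\nabla f_i(x^*)\|^2 .
\]
If also $\sqrt\kappa\,a^2h\le1$, then $\|\hat x^{(i)}-x^*-\ell\|_{L^2}\le2\mathcal E$ for every worker $i$.
\end{theorem}

The vector $\ell$ is the same for all workers, and it is the leading error term of centralized averaged SGD. To see when it dominates, define
\[
V_T:=\frac{R(1/T)}{T^2},\qquad T_\alpha:=\min\{T\in[1,\infty):\ nT\,V_T^{1+\alpha}\le2\}.
\]
The function $R(a)$ is decreasing, while $aR(a)$ is nondecreasing, lies in $[1/n,1]$, and tends to $1/n$ as $a\to0$. Hence $T_\alpha$ is finite and
\begin{equation}\label{eq:V}
\frac1{nT}\le V_T\le\frac1T,\qquad T^\alpha\cdot nT\,V_T^{1+\alpha}\ \text{ is nonincreasing in }T.
\end{equation}

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, take $m=\lceil2\log_2(nT)\rceil$ and $\gamma=68m^2/(\mu T)$, and suppose that $T\ge68\kappa m^2(1+\tau)$. Treat $\mu,L,M,\sigma$ and $D_0$ as constants.
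\begin{enumerate}
\item[(a)] We have $\Risk_T\lesssim\dfrac1{nT}+M^2(m^4V_T)^{1+\alpha}$.
\item[(b)] Suppose also that $\E\|\eps_i(x;\xi)-\eps_i(x^*;\xi)\|^2\le L^2\|x-x^*\|^2$ for all $i$ and $x$. If $M=0$ and $T\ge m^6$, or if $\alpha>0$ and $T\ge m^{4+6/\alpha}\,T_\alpha$, then
\[
\Risk_T=\frac{\tr(\bar H^{-1}\Sigma\bar H^{-1})+O(1/m)}{nT},\qquad\Sigma:=\frac1n\sum_{i=1}^n\operatorname{Cov}\big(\nabla F_i(x^*;\xi)\big).
\]
\item[(c)] If moreover $T\ge68\kappa m^2\sqrt h$, then (a) and (b) hold for every worker $i$, with $\E\|\hat x^{(i)}-x^*\|^2$ in place of $\Risk_T$.
\end{enumerate}
\end{corollary}

We have not optimized the constants or the powers of $m$. Apart from these, no other constant step length and no other averaging weights do better.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $W$ be vertex-transitive and satisfy Assumption~\ref{ass}, and let $\alpha\in[0,1]$. There are two problems with $N=1$ and standard Gaussian gradient noise that satisfy Assumption~\ref{ass} with $\frac12\le\mu\le L\le\frac32$ and $D_0^2\le2$. The first has $M=0$. The second has $M=\frac12$ and exponent $\alpha$. For an absolute constant $c>0$, every $T\ge1$, every $\gamma\in(0,1]$ and every probability vector $w$ on $\{0,\dots,T\}$, the following hold.
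\begin{enumerate}
\item[(a)] On the first problem, D$^2$ has $\Risk_T\ge c\min\big\{1,\frac1{nT}\big(1+\frac{\tau^4}{T^4}\big)\big\}$. If $8T^2\le\chi$, it has $\Risk_T\ge\frac13$.
\item[(b)] On the second problem, D$^2$ has $\Risk_T\ge c\,V_T^{1+\alpha}$.
\item[(c)] On the first problem, replace D$^2$ by D-PSGD, $x_{t+1}=Wx_t-\gamma g_t$, or by gradient tracking, $x_{t+1}=W(x_t-\gamma y_t)$ and $y_{t+1}=Wy_t+g_{t+1}-g_t$ with $y_0=g_0$, both started at $x_0=0$. Then $\Risk_T\ge\frac13$ whenever $16T(1-\lambda)\le1$.
\end{enumerate}
\end{theorem}

These results have the following consequences.
\begin{description}
\item[Sharp transient time] The transient time is $\tilde O(1+\tau)$ for quadratics and $\tilde O(\tau+T_\alpha)$ in general. Conversely, on a vertex-transitive network, Theorem~\ref{thm:lower} and \eqref{eq:V} show that the worst-case value of $nT\,\Risk_T$ is at least of order $\min\{nT,(\tau/T)^4\}$, and at least of order $(T_\alpha/T)^\alpha$ for $T<T_\alpha$. So the transient time is determined up to logarithms for quadratics and for each $\alpha>0$. For every $\alpha\in[0,1]$ and every $T$ covered by Corollary~\ref{cor}, the worst-case risk is $\tilde\Theta(1/(nT)+V_T^{1+\alpha})$.

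\item[Optimal constant] The trace in Corollary~\ref{cor}(b) is the asymptotically optimal constant for a central machine with all the samples \citep{pj,duchiruan}. The parameters that attain it do not depend on the spectrum of $W$. The heterogeneity of the gradients enters Theorem~\ref{thm:main} only through $e^{-m}D_0$.

\item[Comparison on arbitrary networks] Let $\alpha=1$. From \eqref{eq:V} and $R(a)\le\frac1{na}+\frac1{1-\lambda}$ we get
\[
T_1\lesssim\min\{n,\ n^{1/3}(1-\lambda)^{-2/3}\}\le\sqrt{n/(1-\lambda)}.
\]
Also $\tau\le n^{1/4}(1-\lambda)^{-1/2}$. Up to logarithms, $\tau+T_1$ therefore never exceeds the transient times of \citet{dsmt} and \citet{fallah}.

\item[Condition number] For $M=0$, the choice $1/a=\max\{\kappa,\sqrt\kappa\,\tau\}$ in Theorem~\ref{thm:main} gives $\Risk_T\lesssim\sigma^2/(\mu^2nT)+4^{-m}\kappa\delta^2$ for all $T\ge4mb$, with an absolute constant. On a ring with $n^2\ge\kappa$, this takes $\tilde O(\sqrt{\kappa/(1-\lambda)})$ rounds. That is the count which \citet{sunyuan} obtain by combining Nesterov momentum with inner gossip loops.
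\end{description}

\section{Examples}\label{sec:ex}

Consider the lazy simple random walk on the torus of fixed dimension $d$ and side $s\ge4$, so that $n=s^d$. Its eigenvalues are indexed by the integer vectors $k\in(-s/2,s/2]^d$, and
\[
1-\lambda_k=\frac1d\sum_{j=1}^d\sin^2\frac{\pi k_j}{s}\asymp\frac{\|k\|^2}{s^2}.
\]
Since $\lambda_k\ge\frac12$ when all $|k_j|\le s/4$, we get $\tau^4\asymp s^4\sum_{k\ne0}\|k\|^{-4}$ and $h\asymp s^2\sum_{k\ne0}\|k\|^{-2}$. In particular $\tau=\tilde\Theta(n^{1/\min\{d,4\}})$. In the same way $R(1/T)\asymp\frac1n\sum_k(\|k\|^2/s^2+1/T)^{-1}$, which gives
\[
\begin{array}{lll}
d=1:&V_T\asymp\frac1{nT}+T^{-3/2},&T_\alpha\asymp n^{2/(1+3\alpha)};\\[3pt]
d\ge2:&V_T=\tilde\Theta\big(\frac1{nT}+T^{-2}\big),\quad&T_\alpha=\tilde\Theta\big(n^{1/(1+2\alpha)}\big).
\end{array}
\]
A lazy walk on a vertex-transitive expander has $\tau\asymp n^{1/4}$ and $V_T\asymp\frac1{nT}+T^{-2}$. Table~\ref{tab} collects the resulting transient times.

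\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
&ring&2D torus&3D torus&expander\\
\midrule
D$^2$, previous bound&$n^3$&$n^2$&$n^{5/3}$&$n$\\
Accelerated, one gossip step per update&$n^{3/2}$&$n$&$n^{7/9}$&$n^{1/3}$\\
Inner gossip loops with large batches&$n$&$n^{1/2}$&$n^{1/3}$&$1$\\
\midrule
Algorithm~\ref{alg}, quadratic objectives&$n$&$n^{1/2}$&$n^{1/3}$&$n^{1/4}$\\
Algorithm~\ref{alg}, Lipschitz Hessians&$n$&$n^{1/2}$&$n^{1/3}$&$n^{1/3}$\\
Algorithm~\ref{alg}, Lipschitz gradients only&$n^2$&$n$&$n$&$n$\\
\bottomrule
\end{tabular}
\caption{Transient times up to logarithms. The first three rows are the upper bounds cited in Section~\ref{sec:rw}, which need no regularity of the Hessians. The last three rows are matched by Theorem~\ref{thm:lower}.}\label{tab}
\end{table}

For $d\le3$ and Lipschitz Hessians, the transient time is the diameter up to logarithms, and no algorithm can do better. Indeed, for $T\le s/4$ a worker has heard nothing from a constant fraction of the network, and those objectives can move $x^*$ by a constant. For $d\le2$ we also have $\sqrt h=\tilde O(s)$, so by Corollary~\ref{cor}(c) the guarantee holds at every single worker. On the ring, the diameter is attained exactly when $\alpha\ge1/3$.

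\section{Conclusion}\label{sec:concl}

The correction that D$^2$ uses against heterogeneous data also makes the disagreement oscillate, and a local time average cancels the oscillation. On rings and low-dimensional tori, this gives the centralized error, with its optimal constant, within the diameter time up to logarithms. Our upper bounds need strong convexity of each local objective and a positive semidefinite $W$. Our lower bounds concern constant step lengths and nonnegative weights on vertex-transitive networks. Whether the acceleration persists when only the average objective is strongly convex is left open.

\newpage
\begin{center}
{\bf\Huge Supplemental Materials}
\end{center}

Lemmas~\ref{lem:complex}--\ref{lem:moment} bound the individual iterates, and Lemmas~\ref{lem:window} and~\ref{lem:parts} treat their time averages. The proofs of the results of Section~\ref{sec:thm} follow. For the analysis we let \eqref{eq:d2} run for all $t$.

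Let $g^*$ stack the vectors $\nabla f_i(x^*)$, so that $\Pi g^*=g^*$. Put
\[
e_t:=x_t-x^*,\qquad\psi(e)^{(i)}:=\nabla f_i(x^*+e^{(i)})-\nabla f_i(x^*),\qquad\tilde g_t:=g_t-g^*=\psi(e_t)+\eps_t .
\]
Equations \eqref{eq:d2}, \eqref{eq:mean} and \eqref{eq:key} remain true with $(e,\tilde g)$ in place of $(x,g)$. Define the commuting matrices
\[
C:=W^{1/2},\qquad B:=(I-W)^{1/2},\qquad K:=CB^+,\qquad U:=C(C+\ii B).
\]
They satisfy $KB=C\Pi$, $\|K\|^2=\chi$ and $U^*U=W$. Let $\mathcal Z$ be the real vector space of all $e+\ii q$, where $e$ and $q$ are real stacked vectors and $\Pi q=q$. The matrix $U$ maps $\mathcal Z$ into itself.

\begin{lemma}\label{lem:complex}
For any $\gamma>0$, let $z_0=e_0+\ii\gamma Kg^*$ and $z_{t+1}=U(z_t-\gamma\tilde g_t)$. Then $z_t\in\mathcal Z$ and $\re z_t=e_t$ for all $t$.
\end{lemma}

\begin{proof}
Membership in $\mathcal Z$ is clear. Since $CBK=W\Pi$,
\[
\re z_1=W(e_0-\gamma\tilde g_0)-\gamma Wg^*=W(e_0-\gamma g_0)=e_1 .
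\]
The identity $(U-W)^2=-W(I-W)$ gives $U^2=2WU-W$. So for $t\ge1$,
\[
z_{t+1}=U^2(z_{t-1}-\gamma\tilde g_{t-1})-\gamma U\tilde g_t=2Wz_t-Wz_{t-1}+\gamma W\tilde g_{t-1}-\gamma U\tilde g_t .
\]
The real part of this recursion is \eqref{eq:d2}.
\end{proof}

In Lemmas~\ref{lem:contract}--\ref{lem:parts} we work under the hypotheses of Theorem~\ref{thm:main}. They imply
\begin{equation}\label{eq:step}
a\le1,\qquad a\gamma L\chi=\kappa a^2\chi\le1 .
\end{equation}

\begin{lemma}\label{lem:contract}
For $z=e+\ii q\in\mathcal Z$ let $\Psi(z):=\|z\|^2+\frac a3\langle e,Kq\rangle$. Then $\frac56\|z\|^2\le\Psi(z)\le\frac76\|z\|^2$, so $\sqrt\Psi$ is a norm on $\mathcal Z$. Moreover, $z':=U(z-\gamma\psi(e))$ satisfies
\[
\sqrt{\Psi(z')}\le(1-a/16)\sqrt{\Psi(z)}.
\]
\end{lemma}

\begin{proof}
The first claim follows from $a\|K\|\le1$. Put $p=e-\gamma\psi(e)$ and $d=\gamma\langle e,\psi(e)\rangle$. Strong convexity and cocoercivity give
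\[
d\ge a\|e\|^2,\qquad\gamma^2\|\psi(e)\|^2\le\gamma Ld\le d,\qquad\text{and hence}\quad\|p\|^2\le\|e\|^2-d .
\]
Since $U^*U=C^2=I-B^2$,
\begin{equation}\label{eq:energy}
\|z'\|^2=\|Cp\|^2+\|Cq\|^2\le\|z\|^2-d-\|Bq\|^2 .
\end{equation}
Write $z'=e'+\ii q'$, so that $e'=C^2p-CBq$ and $q'=CBp+C^2q$. From $KB=C\Pi$ we obtain $K(p-e')=q'$ and $K(q'-q)=\Pi e'$. Therefore
\begin{align*}
\langle e',Kq'\rangle-\langle e,Kq\rangle
&=\langle K(e'-e),q'\rangle+\langle e,K(q'-q)\rangle\\
&=-\|q'\|^2-\gamma\langle K\psi(e),q'\rangle+\langle e,\Pi e'\rangle\\
&\le-\tfrac12\|q'\|^2+\tfrac12\chi\gamma Ld+\tfrac12\|e\|^2+\tfrac12\|e'\|^2\\
&\le-\tfrac12\|z'\|^2+\tfrac12\chi\gamma Ld+\tfrac52\|e\|^2+2\|Bq\|^2,
\end{align*}
where the last step uses $\|e'\|^2\le2\|e\|^2+2\|Bq\|^2$. Multiply by $a/3$. By \eqref{eq:step}, the positive terms then add up to at most $\frac16d+\frac56d+\frac23\|Bq\|^2$. Adding \eqref{eq:energy} gives
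\[
\Psi(z')\le\Psi(z)-\tfrac a6\|z'\|^2\le\Psi(z)-\tfrac a7\Psi(z').
\]
Finally, $(1+a/7)^{-1}\le1-a/8\le(1-a/16)^2$.
\end{proof}

\begin{lemma}\label{lem:moment}
For all $t\ge mb$ we have $\|e_t\|_{L^4}\le\sqrt n\,\delta$.
\end{lemma}

\begin{proof}
We compare $z_t$ with a linear process driven by the same noise:
\[
\tilde z_0=0,\qquad\tilde z_{t+1}=U(\tilde z_t-a\re\tilde z_t-\gamma\eps_t).
\]
Diagonalizing $W$ gives $\re\tilde z_t=-\gamma\sum_{s<t}c_{t-s}(W)\eps_s$. Here $c_s(\lambda_k)=\re\omega_s$, where $\omega_1=\lambda_k+\ii\sqrt{\lambda_k(1-\lambda_k)}$ and $\omega_{s+1}=\omega_1(\omega_s-a\re\omega_s)$. We have
\[
|\omega_{s+1}|^2=\lambda_k\big(|\omega_s|^2-(2a-a^2)c_s^2\big)\le|\omega_s|^2-\big(1-(1-a)\lambda_k\big)c_s^2 .
\]
Sum this over $s\ge2$, and use $|\omega_2|^2\le\lambda_k^2$ and $c_1=\lambda_k$. We get $\sum_{s\ge1}c_s^2\le2\lambda_k^2/(1-(1-a)\lambda_k)$, and so $\sum_s\tr c_s(W)^2\le2nR(a)$.

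Any two vectors satisfy
\[
\|Y+Z\|^4\le\|Y\|^4+4\|Y\|^2\langle Y,Z\rangle+8\|Y\|^2\|Z\|^2+3\|Z\|^4 .
\]
If $\E[Z\mid Y]=0$, the Cauchy--Schwarz inequality therefore gives $\|Y+Z\|_{L^4}^2\le\|Y\|_{L^4}^2+4\|Z\|_{L^4}^2$. The vectors $\eps_s^{(j)}$, ordered lexicographically in $(s,j)$, are martingale differences. Adding their contributions one at a time, we obtain
\begin{equation}\label{eq:lin}
\|\re\tilde z_t\|_{L^4}^2\le4\gamma^2\sigma^2\sum_s\tr c_s(W)^2\le8n\gamma^2\sigma^2R(a).
\end{equation}

The difference $y_t=z_t-\tilde z_t\in\mathcal Z$ satisfies
\[
y_{t+1}=U\big(y_t-\gamma\psi(\re y_t)\big)-\gamma U\big(\psi(\re y_t+\re\tilde z_t)-\psi(\re y_t)-\mu\re\tilde z_t\big).
\]
The map $e\mapsto\psi(e)-\mu e$ is $L$-Lipschitz, so the last term has norm at most $\gamma L\|\re\tilde z_t\|$. Lemma~\ref{lem:contract} and the triangle inequality for $\sqrt\Psi$ give
\[
\|y_t\|\le\sqrt{7/5}\,\Big(e^{-at/16}\|z_0\|+\gamma L\sum_{s<t}(1-a/16)^{t-1-s}\|\re\tilde z_s\|\Big).
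\]
Also $\|z_0\|^2\le nD_0^2$, because $\gamma^2\chi\le1/(\mu L)$. Since $e_t=\re y_t+\re\tilde z_t$, \eqref{eq:lin} yields
\[
\frac{\|e_t\|_{L^4}}{\sqrt n}\le\sqrt{7/5}\,e^{-at/16}D_0+\big(1+16\sqrt{7/5}\,\kappa\big)\gamma\sigma\sqrt{8R(a)} .
\]
This is at most $\delta$ when $t\ge mb\ge16m/a$.
\end{proof}

For a finitely supported real sequence $u$, let $|u|_1$ and $|u|_2$ be its $\ell_1$ and $\ell_2$ norms, and let $(\Delta u)_t=u_{t+1}-u_t$. For a sequence of vectors $y_t$, write $y[u]:=\sum_tu_ty_t$.

\begin{lemma}\label{lem:window}
The weights \eqref{eq:w} satisfy $1/T\le|w|_2^2\le1/S$ and
\[
a^{-k}|\Delta^kw|_1\le8^{-k}\quad(1\le k\le m+1),\qquad
a^{-k}|\Delta^kw|_2\le\frac{8^{1-k}}{2S\sqrt a}\quad(1\le k\le m).
\]
\end{lemma}

\begin{proof}
The uniform distribution on $p$ consecutive integers has $\ell_1$ norm $1$ and $\ell_2$ norm $p^{-1/2}$, and its difference has $\ell_1$ norm $2/p$. The sequence $w$ is a convolution of one such factor with $p=S$ and $m$ factors with $p=b$. Young's inequality gives $|w|_2^2\le1/S$, and Cauchy--Schwarz gives $|w|_2^2\ge1/T$.

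Now put one difference on the first factor and one on each of $k-1$ other factors. This gives $|\Delta^kw|_1\le\frac2S(\frac2b)^{k-1}$. If $k\le m$, a factor with $p=b$ is left over. Measuring it in $\ell_2$ gives $|\Delta^kw|_2\le\frac2{S\sqrt b}(\frac2b)^{k-1}$. It remains to use $aS\ge ab\ge16$.
\end{proof}

Let $(Hy)^{(i)}=H_iy^{(i)}$. For a random stacked vector $y$, define
\[
\rms(y):=\Big(\frac{\E\|y\|^2}{n}\Big)^{1/2},\qquad\rms_H(y):=\Big(\frac{\E\langle y,Hy\rangle}{n\mu}\Big)^{1/2}.
\]
Then $\rms(y)\le\rms_H(y)\le\sqrt\kappa\rms(y)$ and $\rms(Hy)\le\sqrt{\mu L}\rms_H(y)$. Put
\[
\rho:=M\delta^{1+\alpha},\qquad\ell(u):=-\bar H^{-1}\bar\eps[u],\qquad\Gamma(u):=\frac{\sigma}{\mu\sqrt n}|u|_2+\frac\rho\mu|u|_1 .
\]
The next lemma is the central step. It bounds the average with weights $u$ by averages with differenced weights.

\begin{lemma}\label{lem:parts}
Let $u$ be finitely supported in $[mb+2,\infty)$, and let $u^\pm_t:=(\Delta u)_{t\pm1}$. Then $\rms_H(\ell(u))\le\frac{\sigma}{\mu\sqrt n}|u|_2$, and
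\[
\rms_H\big(e[u]-\ell(u)\big)\le\frac\rho\mu|u|_1+\frac\eta a\Gamma(\Delta u)+\frac{\rms_H(e[u^-])+\rms_H(e[u^+])}{a}+\frac{\rms_H(e[\Delta^2u])}{a^2}.
\]
\end{lemma}

\begin{proof}
Write $\tilde g_t=He_t+r_t+\eps_t$. Item~2 of Assumption~\ref{ass} and Jensen's inequality give $\frac1n\sum_j\|r_t^{(j)}\|\le M(\|e_t\|^2/n)^{(1+\alpha)/2}$. Since $2+2\alpha\le4$, Lemma~\ref{lem:moment} gives
\begin{equation}\label{eq:rem}
\Big\|\frac1n\sum_j\|r_t^{(j)}\|\Big\|_{L^2}\le\rho\qquad(t\ge mb).
\end{equation}
Let $Py:=\bar H^{-1}\frac1n\sum_jH_jy^{(j)}$, regarded as a stacked vector. In the inner product $\langle\cdot,H\cdot\rangle$, the map $P$ is the orthogonal projection onto the stacked vectors with equal blocks. In particular $(I-P)y=(I-P)\Pi y$, and so
\begin{equation}\label{eq:split}
\rms_H(e[u]-\ell(u))\le\rms_H(Pe[u]-\ell(u))+\sqrt\kappa\,\rms(\Pi e[u]).
\end{equation}

\emph{The common part.} Summing \eqref{eq:mean} against $u$ shows that the mean over workers of $\gamma\tilde g[u]$ equals $\bar e[u^-]$. That is,
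\[
Pe[u]-\ell(u)=\bar H^{-1}\big(\gamma^{-1}\bar e[u^-]-\bar r[u]\big).
\]
A random vector $Y\in\R^N$ satisfies $\rms_H(\bar H^{-1}Y)^2=\E\langle Y,\bar H^{-1}Y\rangle/\mu\le\|Y\|_{L^2}^2/\mu^2$. Orthogonality of martingale differences gives $\|\bar\eps[u]\|_{L^2}\le\sigma|u|_2/\sqrt n$, which proves the first claim. With \eqref{eq:rem} we also get
\begin{equation}\label{eq:common}
\rms_H(Pe[u]-\ell(u))\le\frac1a\rms_H(e[u^-])+\frac\rho\mu|u|_1 .
\end{equation}

\emph{The disagreement.} Summing \eqref{eq:key} against $u$ gives
\begin{equation}\label{eq:dis}
\Pi e[u]=Q\big(\gamma He[u^+]+\gamma\eps[u^+]+\gamma r[u^+]-e[\Delta^2u]\big).
\end{equation}
Every column of $Q$ has norm at most $\tau^2/\sqrt n$. We use orthogonality for the noise, and the triangle inequality with \eqref{eq:rem} for the remainder:
\[
\rms(Q\eps[u^+])\le\frac{\tau^2\sigma}{\sqrt n}|\Delta u|_2,\qquad\rms(Qr[u^+])\le\tau^2\rho\,|\Delta u|_1 .
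\]
For the other two terms we use $\|Q\|=\chi$. This gives
\[
\sqrt\kappa\,\rms(\Pi e[u])\le\gamma L\chi\rms_H(e[u^+])+\sqrt\kappa\,\chi\rms_H(e[\Delta^2u])+\frac\eta a\Gamma(\Delta u).
\]
By \eqref{eq:step}, $\gamma L\chi\le1/a$ and $\sqrt\kappa\,\chi\le1/a^2$. Inserting this bound and \eqref{eq:common} into \eqref{eq:split} proves the lemma.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}}
\begin{proof}
We have $\hat x-x^*=e[w]$ and $\ell=\ell(w)$. The bound on $\E\|\ell\|^2$ follows from Lemmas~\ref{lem:window} and~\ref{lem:parts}.

For $0\le k\le m+1$, let $\mathcal U_k$ be the set of translates of $\Delta^kw$ that are supported in $[2mb-2k,\infty)$. These supports lie in $[mb+2,\infty)$, because $b\ge16$. We have $w\in\mathcal U_0$. If $u\in\mathcal U_k$ with $k\le m-1$, then $u^\pm\in\mathcal U_{k+1}$ and $\Delta^2u\in\mathcal U_{k+2}$. Define
\[
E_k:=a^{-k}\sup_{u\in\mathcal U_k}\rms_H(e[u]),\qquad\Gamma_k:=a^{-k}\Gamma(\Delta^kw),\qquad\Lambda:=\frac{\sigma}{\mu S\sqrt{na}}+\frac\rho\mu .
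\]
Lemmas~\ref{lem:moment} and~\ref{lem:window} give
\[
E_k\le8^{-k}\sqrt\kappa\,\delta\quad(1\le k\le m+1),\qquad\Gamma_k\le\tfrac12\,8^{1-k}\Lambda\quad(1\le k\le m).
\]
For $1\le k\le m-1$, Lemma~\ref{lem:parts} gives $E_k\le\Gamma_k+\eta\Gamma_{k+1}+2E_{k+1}+E_{k+2}$. Hence
\[
E_k+E_{k+1}\le\Gamma_k+\eta\Gamma_{k+1}+3(E_{k+1}+E_{k+2}).
\]
Iterating from $k=1$, we obtain
\begin{equation}\label{eq:E12}
E_1+E_2\le\sum_{k=1}^{m-1}3^{k-1}(\Gamma_k+\eta\Gamma_{k+1})+3^{m-1}(E_m+E_{m+1})\le\frac45\Big(1+\frac\eta8\Big)\Lambda+2^{-m-1}\sqrt\kappa\,\delta .
\end{equation}
One more application of Lemma~\ref{lem:parts}, with $u=w$, gives
\[
\rms_H(e[w]-\ell)\le\frac\rho\mu+\eta\Gamma_1+2(E_1+E_2)\le\mathcal E .
\]
This implies \eqref{eq:thm}.

For a single worker, write $\hat x^{(i)}-x^*-\ell=(\bar e[w]-\ell)+(\Pi e[w])^{(i)}$. By Jensen's inequality, the first term has $L^2$ norm at most $\mathcal E$. For the second, take block $i$ of \eqref{eq:dis}. Row $i$ of $Q$ has norm at most $\tau^2/\sqrt n\le h/\sqrt n$. Its entries are at most $h/n$ in absolute value, because $Q\succeq0$. Thus
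\[
\|(Qy)^{(i)}\|_{L^2}\le h\rms(y),\qquad\|(Q\eps[w^+])^{(i)}\|_{L^2}\le\frac{h\sigma}{\sqrt n}|\Delta w|_2,\qquad\|(Qr[w^+])^{(i)}\|_{L^2}\le h\rho|\Delta w|_1 .
\]
It follows that $\|(\Pi e[w])^{(i)}\|_{L^2}\le a^2h(\sqrt\kappa E_1+E_2+\Gamma_1)$. If $\sqrt\kappa\,a^2h\le1$, this is at most $\mathcal E$ by \eqref{eq:E12}.
\end{proof}

\noindent{\bf Proof of Corollary~\ref{cor}}
\begin{proof}
Here $a=68m^2/T\le1/(\kappa(1+\tau))$. Since $\chi\le\tau^2$, both conditions on $\gamma$ hold, and $\eta\le1$. Also $b\le17/a=T/(4m^2)$, so $T\ge4mb$ and $S\ge(1-\frac3{4m})T$. From $R(a)\le R(1/T)$, $2^{-m}\le(nT)^{-2}$ and \eqref{eq:V} we get
\begin{equation}\label{eq:corE}
\delta\lesssim m^2\sqrt{V_T}\le\frac{m^2}{\sqrt T},\qquad\mathcal E\lesssim\frac1{m\sqrt{nT}}+M(m^4V_T)^{(1+\alpha)/2}.
\end{equation}
Together with $\E\|\ell\|^2\lesssim1/(nT)$, this proves (a).

If $\alpha>0$ and $T\ge m^{4+6/\alpha}T_\alpha$, then \eqref{eq:V} gives
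\[
nT(m^4V_T)^{1+\alpha}\le2m^{4+4\alpha}(T_\alpha/T)^\alpha\le2m^{-2}.
\]
So in both cases of (b) we have $\mathcal E\lesssim1/(m\sqrt{nT})$. In both cases $T\ge m^6$, so $\delta\lesssim1/m$ by \eqref{eq:corE}. Let $\ell^*$ be defined like $\ell$, with $\eps_i(x^*;\xi_t^{(i)})$ in place of $\eps_t^{(i)}$. Orthogonality of martingale differences and Lemmas~\ref{lem:moment} and~\ref{lem:window} give
\[
\E\|\ell-\ell^*\|^2\le\frac{\kappa^2\delta^2}{nS},\qquad\E\|\ell^*\|^2=\frac{|w|_2^2}{n}\tr(\bar H^{-1}\Sigma\bar H^{-1}),\qquad|w|_2^2=\frac{1+O(1/m)}{T}.
\]
The trace is at most $\sigma^2/\mu^2$, and (b) follows from the triangle inequality.

In (c) we have $\sqrt\kappa\,a^2h\le1$, so the same argument applies to each worker with $2\mathcal E$ in place of $\mathcal E$.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}, parts (a) and (c)}
\begin{proof}
Let $\bm v_1=\bm1/\sqrt n,\bm v_2,\dots,\bm v_n$ be orthonormal eigenvectors of $W$. The first problem is
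\[
F_i(x;\xi)=\tfrac12\big(x-1-\sqrt n\,\bm v_2^{(i)}\big)^2+\xi x,\qquad\xi\sim\mathcal N(0,1).
\]
It has $x^*=1$, $\mu=L=1$, $M=0$ and $D_0^2=2$. Fix $k$ and put $X_t=\langle\bm v_k,x_t\rangle$. Then $\langle\bm v_k,g_t\rangle=X_t-Y_t$, where the $Y_t$ are independent with variance $1$. Their mean is $\sqrt n$ for $k\le2$ and $0$ for $k>2$. Let $\chi_k=\lambda_k/(1-\lambda_k)$, with $1/\chi_1=0$. If $\lambda_k>0$, summing \eqref{eq:d2} over time gives
\begin{equation}\label{eq:mode}
X_0=0,\qquad X_{t+1}=(1-\gamma)X_t+\gamma Y_t-\frac1{\chi_k}\sum_{s=1}^{t+1}X_s .
\end{equation}
Put $\varphi_t=1-(1-\gamma)^t$ and $\beta=\sum_tw_t(1-\gamma)^t$. Then $\varphi_{t+1}=(1-\gamma)\varphi_t+\gamma$ and $\varphi[w]=1-\beta$. All three algorithms satisfy \eqref{eq:mean}, so $\E\bar x_t=\varphi_t$. The bias along $\bm v_1$ therefore contributes $\beta^2$ to $\Risk_T$.

\emph{Short horizons.} Take $k=2$, and let $\pi_t=\E X_t/\sqrt n$ and $\Theta=\max_{t\le T}|\pi_t-\varphi_t|$. For $t\le T$, the numbers $|\pi_t|$, $|\pi_t-1|$ and $|(1-\gamma)\pi_t+\gamma|$ are at most $1+\Theta$. We compare the recursion for $\pi_t$ with that for $\varphi_t$.
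\begin{itemize}
\item For D$^2$, \eqref{eq:mode} gives $\Theta\le(T^2/\chi)(1+\Theta)$.
\item For D-PSGD, $\pi_{t+1}=(1-\gamma)\pi_t+\gamma-(1-\lambda)\pi_t$, so $\Theta\le T(1-\lambda)(1+\Theta)$.
\item For gradient tracking, let $d_t=\E\langle\bm v_2,y_t-g_t\rangle/\sqrt n$. Then $d_0=0$ and $d_{t+1}=\lambda d_t-(1-\lambda)(\pi_t-1)$, so $|d_t|\le T(1-\lambda)(1+\Theta)$. Also $\pi_{t+1}=\lambda((1-\gamma)\pi_t+\gamma)-\lambda\gamma d_t$. Since $\gamma\sum_{s\ge0}(1-\gamma)^s=1$, we get $\Theta\le2T(1-\lambda)(1+\Theta)$.
\end{itemize}
If $8T^2\le\chi$ in the first case, or $16T(1-\lambda)\le1$ in the other two, then $\Theta\le\frac17$ and $\pi[w]\ge\frac67-\beta$. The solution has no component along $\bm v_2$. Hence
\[
\Risk_T\ge\beta^2+\pi[w]^2\ge\tfrac12\big(\tfrac67\big)^2>\tfrac13 .
\]
This proves (c), and it proves (a) when $8T^2\le\chi$.

\emph{Long horizons.} Let $8T^2>\chi$. If $\beta>\frac12$, then $\Risk_T\ge\frac14$. So assume $\beta\le\frac12$. Since $\beta\ge(1-\gamma)^T\ge1-\gamma T$, we have $\gamma\ge1/(2T)$.

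Fix $k$ with $\lambda_k>0$. By linearity of \eqref{eq:mode}, $X[w]=\sum_{t<T}G_tY_t$ for deterministic coefficients $G_t$, so $\operatorname{Var}X[w]=\sum_tG_t^2$. To bound this sum, feed \eqref{eq:mode} the deterministic input
\[
Y_t^\circ=1+\frac1{\gamma\chi_k}\sum_{s=1}^{t+1}\varphi_s .
\]
The solution is then $X_t=\varphi_t$, so $\sum_tG_tY^\circ_t=1-\beta\ge\frac12$. For $t<T$ we have $|Y_t^\circ|\le1+2T^2/\chi_k$. The Cauchy--Schwarz inequality gives
\[
\operatorname{Var}X[w]\ge\frac1{4T(1+2T^2/\chi_k)^2}.
\]
For $k\ge2$ we have $1+2T^2/\chi_k\le10T^2/\chi_k$. Summing over $k$ and using $\sum_{k\ge2}\chi_k^2=\tau^4$, we conclude that
\[
\Risk_T\ge\frac1{4nT}\Big(1+\frac{\tau^4}{100T^4}\Big).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm:lower}, part (b)}
\begin{proof}
Let $\phi(y)=\frac12\int_0^{|y|}\min\{s^\alpha,1\}\,ds$. This function is even, convex and $\frac12$-Lipschitz. It satisfies $0\le\phi(y)\le\frac12|y|^{1+\alpha}$ for all $y$, and $\phi(y)\ge\frac14|y|^{1+\alpha}$ for $|y|\le1$. The second problem is
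\[
f_i'(x)=(x-1)+\phi(x-1),\qquad F_i(x;\xi)=f_i(x)+\xi x,\qquad\xi\sim\mathcal N(0,1).
\]
It has $x^*=1$, $\mu=\frac12$, $L=\frac32$, $H_i=1$, $M=\frac12$ and $D_0=1$. Put $\beta_t=-\E\bar e_t$ and $J_t=\frac1n\sum_i\E|e_t^{(i)}|$. By \eqref{eq:mean} and Jensen's inequality,
\begin{equation}\label{eq:bias}
\beta_0=1,\qquad\beta_{t+1}\ge(1-\gamma)\beta_t+\gamma\phi(J_t),\qquad\Risk_T\ge\Big(\sum_tw_t\beta_t\Big)^2 .
\end{equation}
In particular $\beta_t\ge1-\gamma t$. If $\gamma<1/(2T)$, then $\Risk_T\ge\frac14\ge\frac14V_T^{1+\alpha}$. From now on let $\gamma\ge1/(2T)$. Define
\[
p:=\Big\lceil\frac1{8\gamma}\Big\rceil,\qquad\varsigma^2:=\frac{\gamma^2}{n}\sum_{k=1}^n\sum_{j=1}^p\lambda_k^j\cos^2(j\theta_k)\le\gamma^2p\le\frac98 .
\]

\emph{Step 1: $J_t\ge\varsigma/2$ for all $t$.} For $t<p$ we have $J_t\ge\beta_t\ge\frac78\ge\varsigma/2$. Let $t\ge p$, and take $z_s$ from Lemma~\ref{lem:complex}. For $s\ge t-p$, define a noiseless process and a pure noise process by
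\[
z^\circ_{t-p}=z_{t-p},\quad z^\circ_{s+1}=U\big(z^\circ_s-\gamma\psi(\re z^\circ_s)\big),\qquad\tilde z_{t-p}=0,\quad\tilde z_{s+1}=U(\tilde z_s-\gamma\eps_s).
\]
The vector $\re\tilde z_t=-\gamma\sum_{j=1}^p\re(U^j)\eps_{t-j}$ is centered Gaussian and independent of $z_t^\circ$. By vertex-transitivity, each of its coordinates has variance $\varsigma^2$. In the same way $\rms(\re\tilde z_s)\le\varsigma$ for $s\le t$. The difference $y_s=z_s-z_s^\circ-\tilde z_s$ satisfies $y_{t-p+1}=0$ and
\[
\rms(y_{s+1})\le(1+\gamma L)\rms(y_s)+\gamma L\varsigma .
\]
Since $\gamma L(p-1)\le\frac3{16}$, we get $\rms(y_t)\le(e^{3/16}-1)\varsigma\le0.21\varsigma$. Adding an independent variable to a centered Gaussian cannot decrease its expected absolute value. Hence $J_t\ge(\sqrt{2/\pi}-0.21)\varsigma\ge\varsigma/2$.

\emph{Step 2: $\varsigma^2\ge\gamma^2R(\gamma)/200$.} Fix $k$ and put $d=1-(1-\gamma)\lambda_k$, so that $d\ge\max\{\gamma,1-\lambda_k\}$. We show that the sum over $j$ in $\varsigma^2$ is at least $\lambda_k^2/(200d)$. If $d\ge\frac1{16}$, the term $j=1$, which equals $\lambda_k^2$, is enough. Otherwise let $r=\lfloor1/(16d)\rfloor\ge1/(32d)$. Then $2r\le p$, and $\lambda_k^j\ge\frac78$ for $j\le2r$. For every angle $\theta$,
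\[
\cos^2\theta+\cos^2(2\theta)=4\cos^4\theta-3\cos^2\theta+1\ge\tfrac7{16}.
\]
Summing over $\theta=\theta_k,2\theta_k,\dots,r\theta_k$ counts each multiple of $\theta_k$ at most twice, so $\sum_{j\le2r}\cos^2(j\theta_k)\ge\frac{7r}{32}$. The sum over $j$ in $\varsigma^2$ is therefore at least $\frac78\cdot\frac7{32}\cdot\frac1{32d}\ge\frac1{200d}$.

\emph{Conclusion.} By Step~1 and \eqref{eq:bias}, induction gives $\beta_t\ge\phi(\varsigma/2)\ge\frac14(\varsigma/2)^{1+\alpha}$ for all $t$. The function $\gamma^2R(\gamma)$ is increasing and $R$ is decreasing, so $\gamma^2R(\gamma)\ge V_T/4$. With Step~2 and \eqref{eq:bias}, this gives $\Risk_T\ge\frac1{16}(V_T/3200)^{1+\alpha}$.
\end{proof}

\end{document}
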